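# Noise Suppression by Integrate-and-Fire Neurons at Low Rates: A Formula for Output Synchrony and the Critical Size of Excitatory Volleys

Claude

*Autonomous unpublished manuscript*

## Abstract

Synchronous afferent volleys can make two neurons more strongly correlated than their inputs. We determine the size of this effect, and the synchrony it requires, in the limit of a distant threshold. We consider leaky integrate-and-fire neurons without refractory period, reset at most halfway from the mean potential to threshold. Each receives private white noise, and together they receive an arbitrary finite-variance mixture of correlated white noise and excitatory Poisson volleys. Let $\Delta$ be the distance to threshold, $\sigma$ the standard deviation of the free membrane potential, and $s$ that of its private Gaussian part.

We prove that any fixed group of neurons fires in exact synchrony at a rate, per membrane time constant, equal to $\Delta$ times the density at threshold of the group's lowest free potential. The same quantities give the spike count covariances in windows of every length. Relative to the total firing rate the error is $O(\sigma/\sqrt{s\Delta})$, uniformly over all such inputs.

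For a common input with volleys no larger than $s(\Delta/s)^{1/10}$ and an input correlation $\rho_{\rm in}$ bounded away from one, the output correlation reduces to $\operatorname{erfc}(\theta s/2)$ as $\Delta/s\to\infty$, where $\theta$ solves one scalar equation. For each fixed $\rho_{\rm in}\in(0,1)$ this yields an asymptotically sharp critical volley size,
$$J_c=\frac{s\,\ln(\Delta/s)}{2\operatorname{erfc}^{-1}(\rho_{\rm in})}.$$
No common input made of smaller volleys has its correlation amplified, and slightly larger volleys suffice.

## Author summary

Two neurons may fire together because they share afferents, or because those afferents are themselves synchronized. Telling these causes apart requires knowing how much output synchrony a given input produces. We answer this for model neurons that operate far below threshold and receive white noise and excitatory volleys. In this regime their joint firing can be read off the distribution of the membrane potentials with spiking switched off. The amount of synchrony needed to overcome the private noise turns out to be small. It grows only logarithmically with the distance to threshold, so no single volley needs to come close to triggering a spike.

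## 1 Introduction

Precisely coincident spikes occur in cortex at behaviorally relevant moments [2]. They could reflect synchronized groups of presynaptic cells, as the large and brief depolarizations seen in vivo suggest [3]. They could also be a by-product of shared afferents [4]. A quantitative comparison of the two accounts needs the map from the synchrony in the input to the synchrony in the output.

For Gaussian input much of this map is known. Gebelein's inequality [5] implies that neurons driven by correlated white noises cannot have a larger correlation than those noises. Linear response theory treats weak correlations [6, 7], and Deniz and Rotter [8] treat strong ones by an eigenfunction expansion of the two-dimensional Fokker–Planck equation. Threshold crossings of smooth Gaussian potentials can be counted with Rice's formula [9, 10]. None of these inputs contains synchronous events.

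Schultze-Kraft, Diesmann, Grün and Helias [1] showed that such events change the picture. They drove two leaky integrate-and-fire (LIF) neurons with volleys from a multiple interaction process (MIP) [11] and found an output correlation above the input correlation. Their analysis has two parts: a perturbation theory for weak correlation, and an approximation for strong correlation in which single volleys cause essentially all spikes. This leaves open how the output correlation depends on a general volley distribution, and whether amplification needs large volleys or high input correlation. The exact results for pulse input that we know of concern single neurons with exponentially distributed amplitudes [12] or subthreshold moments [13].

Here we settle both questions in the low-rate limit, for non-refractory LIF neurons with private white noise and excitatory volleys. Theorem 1 gives the synchrony of every order with an error bound that depends on the input only through two variances. Theorem 2 evaluates the result for a common input made of small volleys, and Corollary 3 derives the critical volley size.

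Several ingredients come from extreme value theory. Relating the rate of rare excursions to a stationary density is the idea behind Aldous's clumping heuristic [14]. The closest rigorous work is by Borovkov and Last [15]. They prove Rice formulas for piecewise smooth jump processes, and compound Poisson limits for the high crossings of a fixed one-dimensional process. We have to handle diffusion, resets and joint spikes as well. We also need uniformity in the input, because the critical volleys grow with the threshold. The limit law in Theorem 2 is that of Hüsler and Reiss [16], which is known to arise when a common variable with an exponential tail is added to a Gaussian vector [17].

Section 2 introduces the model, and Section 2.1 states the general formula. Sections 2.2–2.5 prove it. Sections 2.6 and 2.7 treat small volleys and their critical size. Section 3 discusses the mechanism and the limitations.

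## 2 Results

We consider $n$ neurons with a common membrane time constant, which is our unit of time. Voltages are measured from the mean of the free potential. Neuron $i$ obeys
$$dV_i=-V_i\,dt+dX_i,\qquad V_i\leftarrow r_i\Delta\ \text{ as soon as } V_i\ge\Delta, \tag{1}$$
and each reset is a spike. We assume $-\bar r\le r_i\le 1/2$ for a fixed $\bar r\ge0$. Unequal thresholds can be reduced to this case by rescaling each voltage.

The input is
$$X_i=Z_i+\sqrt2\,s\,W_i,\qquad s>0. \tag{2}$$
The $W_i$ are independent standard Brownian motions. The process $Z=(Z_1,\dots,Z_n)$ is independent of them and is **any centered, square-integrable Lévy process whose coordinates have no negative jumps**.

The Brownian part of $Z$ describes unsynchronized excitation and inhibition in the diffusion limit, with any pattern of sharing. Its jumps are excitatory volleys. These may have any amplitude distribution and may reach different neurons with different amplitudes. For example, a MIP with $K$ afferents, copy probability $p$ and synaptic weight $w$ delivers volleys of amplitude $w\cdot\mathrm{Binomial}(K,p)$ at Poisson times.

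The free membrane potentials and their private parts are
$$Y_i(t)=\int_{-\infty}^te^{-(t-u)}dX_i(u),\qquad \xi_i(t)=\sqrt2\,s\int_{-\infty}^te^{-(t-u)}dW_i(u).$$
Thus $\xi_i(t)$ is normal with variance $s^2$. We put $\sigma^2=\max_i\operatorname{Var}Y_i$, so that $\operatorname{Var}X_i(t)\le2\sigma^2t$.

We take (1) in its stationary state. Its existence is standard: the leak supplies a Lyapunov function, and the private noise supplies a minorization on bounded sets. We use only stationarity and the independence of future input from the past.

Let $N_i^\tau$ be the number of spikes of neuron $i$ in $(0,\tau]$. For a pair of neurons, $\rho_{\rm in}$ is the correlation coefficient of $Y_1$ and $Y_2$, and $\rho^\tau_{\rm out}$ is that of $N_1^\tau$ and $N_2^\tau$. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function.

### 2.1 Output synchrony from the free membrane potential

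For a nonempty set $S$ of neurons, let $\nu_S$ be the rate of instants at which all neurons in $S$ spike. Thus $\nu_i=\nu_{\{i\}}$ is a firing rate. Let $p_S$ be the density of $\min_{i\in S}Y_i$. With $\hat Y=Y-\xi$ it is the continuous function
$$p_S(y)=\sum_{i\in S}\mathbb E\Big[\frac1s\,\varphi\Big(\frac{y-\hat Y_i}{s}\Big)\prod_{j\in S\setminus\{i\}}\Phi\Big(\frac{\hat Y_j-y}{s}\Big)\Big]. \tag{3}$$
Define
$$\Psi_S=\Delta\,p_S(\Delta),\qquad \Psi=\sum_{i=1}^n\Psi_{\{i\}},\qquad \gamma=\frac{\sigma}{\sqrt{s\Delta}}.$$

**Theorem 1.** *There are constants $\gamma_0,C>0$, depending only on $n$ and $\bar r$, with the following property. For the model (1)–(2) with $\gamma\le\gamma_0$, all nonempty $S$, all $i,j$ (possibly equal) and all $\tau>0$,*
$$|\nu_S-\Psi_S|\le C\gamma\Psi, \tag{4}$$
$$\Big|\frac1\tau\operatorname{Cov}[N_i^\tau,N_j^\tau]-\Psi_{\{i,j\}}\Big|\le C\gamma\Psi. \tag{5}$$
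*In particular, for two neurons with exchangeable inputs, uniformly in $\tau$,*
$$\nu_1=\Delta\,p_{\{1\}}(\Delta)\,(1+O(\gamma)),\qquad \rho_{\rm out}^\tau=2\,\mathbb P(Y_2>\Delta\mid Y_1=\Delta)+O(\gamma). \tag{6}$$

Equation (6) follows from (3)–(5). Comparing (4) with (5) shows that, to leading order, the entire count correlation consists of exactly coincident spikes.

For fixed $\sigma/s$, the parameter $\gamma$ is of order $\sqrt{\sigma/\Delta}$. Smallness of $\sigma/\Delta$ alone would not be enough for (4). With purely Gaussian common input there are no exact coincidences, because a nondegenerate planar diffusion does not hit a given point. Yet in that case $\Psi_{\{1,2\}}/\Psi_{\{1\}}=2\Phi(-\gamma^{-2}/\sqrt{1+\rho_{\rm in}})$, which is small only if $\gamma$ is.

**Conventions for the proof.** Until the end of Section 2.5 we rescale voltages so that $\Delta=1$, and we write $\varepsilon=\sigma$. Put
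$$h=\varepsilon\sqrt s,\qquad\delta=\varepsilon^5,\qquad L=3\ln(1/\varepsilon).$$
Then $\gamma=\varepsilon^2/h=h/s$. Since $s\le\varepsilon$ and $\gamma\le1$, we also have $\sqrt\varepsilon\le\gamma$, $s\ge\varepsilon^2$ and $\delta\le h\le\gamma$. We take $\gamma_0$ small, and in particular $h\le1/8$. Constants $c,C>0$ depend only on $n$ and $\bar r$.

The *rate* of a stationary family of random times is their expected number per unit time. We use two facts about rates.

- If the times are stopping times, and an event has conditional probability at most $q$ at each of them, then the times at which it occurs have at most $q$ times the full rate.
- The times followed by a gap of length at most $t$ have the same rate as the times preceded by such a gap.

### 2.2 A single free potential near threshold

In this section we drop the index $i$. We write $\mathbb P_y$ for the law of $Y$ started at $y$, and $T$ for the first time that $Y\ge1$. Solutions driven by the same input stay ordered, and $Y$ passes every level continuously on its way down.

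An *excursion* starts at the first time that $Y\ge1$ after a visit to $(-\infty,1/2]$. It ends when $Y$ next equals $1/2$. Let $\beta_i>0$ be the stationary rate of excursions of neuron $i$.

Let $\psi(u)=\ln\mathbb Ee^{-uX(1)}$, and for $d>0$ let $\Xi_d=\sup_{t\ge0}(X(t)-d\,t)$. For a centered Lévy process without negative jumps, the generalized Pollaczek–Khinchine formula [18] states that
$$\mathbb Ee^{-u\Xi_d}=\frac{du}{du+\psi(u)},\qquad \operatorname{Re}u\ge0,\ u\neq0. \tag{7}$$
We have $\psi''(0)\le2\varepsilon^2$, and $\psi(u)\ge s^2u^2$ for $u>0$. Expanding (7) at $u=0$, and evaluating it at $u=1/x$, gives
$$\mathbb E\,\Xi_d\le\varepsilon^2/d,\qquad \mathbb P(\Xi_d\le x)\le e\,d\,x/s^2. \tag{8}$$

The variable $Y(L)$ contains an independent normal summand of variance $s^2(1-e^{-2L})$. Hence, in total variation,
$$\big\|\mathbb P_y(Y(L)\in\cdot)-\mathbb P_{y'}(Y(L)\in\cdot)\big\|\le e^{-L}|y-y'|/s\le\varepsilon|y-y'|. \tag{9}$$

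**Lemma 1.**

*(a) For $y\le1/2$, the probability $\mathbb P_y(T\le t)$ is at most $C(1+t)\varepsilon^2$ and at most $C\varepsilon+\beta_it$. Moreover $\mathbb E_{1/2}T\ge c/\varepsilon^2$ and $\beta_i\le C\varepsilon^2$.*

*(b) From $y\in[1/2,1-h]$, the potential reaches $[1,\infty)$ before $1/2$ with probability at most $2\gamma$.*

*(c) From $y\ge1$, it falls to $1/2$ before reaching $[1+\delta,\infty)$ with probability at most $C\varepsilon$.*

*Proof.* (a) Reaching $1$ requires $\int_0^te^{-(t-u)}dX(u)\ge1/2$. This integral has variance at most $\varepsilon^2$ and becomes a martingale when multiplied by $e^t$. Doob's inequality on each unit interval gives the first bound, and hence $\mathbb E_{1/2}T\ge c/\varepsilon^2$. The ends of excursions form a renewal process whose mean interval is at least $\mathbb E_{1/2}T$, so $\beta_i\le C\varepsilon^2$.

For the second bound we may take $y=1/2$. The stationary process visits $[1,\infty)$ during an interval of length $t$ only if it begins above $1/2$ or an excursion starts in the interval. This has probability at most $4\varepsilon^2+\beta_it$. Use the first bound up to time $L$, and use (9) to compare with the stationary process afterwards.

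(b) Until $Y$ reaches $1/2$ we have $Y(t)\le y+X(t)-t/2$. The probability is therefore at most $\mathbb P(\Xi_{1/2}\ge h)\le2\varepsilon^2/h$.

(c) While $Y$ lies in $(1/2,1+\delta)$ we have $Y(t)\ge1+X(t)-2t$. The event therefore forces $X(t)-2t$ to reach $-1/2$ before $\delta$. In that case either $\Xi_2\le\delta$, or the process later rises by at least $1/2$. By (8) the total probability is at most $2e\delta/s^2+\varepsilon^2\le C\varepsilon$. ∎

The next lemma says that the time an excursion spends at the threshold is that of a passage at unit speed, whatever the input. For $0<a<1$, let $k_a$ be a smooth probability density supported in $(1,1+a)$. Let $\zeta_b$ be the hitting time of level $b$.

**Lemma 2.**

*(a) For $1/2\le b\le1$ and $y\ge b$, $\ \mathbb E_y\int_0^{\zeta_b}k_a(Y)\,dt\le1/b$.*

*(b) $\sup_{y\ge1}\mathbb E_y\int_0^{\zeta_1}k_a(Y)\,dt\to0$ as $a\to0$.*

*(c) $\liminf_{a\to0}\mathbb E_1\int_0^{\zeta_{1-h}}k_a(Y)\,dt\ge1-\gamma$.*

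*Proof.* Let $\mathcal A_d$ be the generator of $X(t)-d\,t$. By (7), the identity
$$\mathbb E\,(\mathcal A_dF)(y+\Xi_d)=-d\,F'(y)$$
holds for $F(y)=e^{i\omega y}$. Both sides depend linearly on $F'$ alone, so Fourier inversion extends it to $F(y)=\int_y^\infty k_a$. For this $F$ put
$$f_d(y)=d^{-1}\,\mathbb EF(y+\Xi_d).$$
Then $\mathcal A_df_d=k_a$. The function $f_d$ is smooth and nonincreasing, has bounded derivatives, takes values in $[0,1/d]$, and vanishes for $y\ge1+a$. The generator $\mathcal A$ of $Y$ therefore satisfies
$$\mathcal Af_d(y)=k_a(y)+(d-y)f_d'(y).$$

For $d=b$ the last term is nonnegative on $[b,\infty)$. Dynkin's formula bounds the expectation in (a) by $f_b(b)\le1/b$. For $b=1$ the bound is $f_1(1)\le\mathbb P(\Xi_1\le a)$, and (8) gives (b).

For $d=1+a$ the last term is nonpositive everywhere. The expectation in (c) is then at least
$$f_d(1-h)-f_d(1)\ge d^{-1}\big[\mathbb P(\Xi_d\le h)-\mathbb P(\Xi_d\le a)\big].$$
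By (8), the first probability is at least $1-\gamma$ and the second tends to zero. ∎

### 2.3 Isolating the threshold crossings

We return to all $n$ neurons and show that almost all spikes correspond to isolated excursions of the free potentials. Put
$$\beta=\sum_i\beta_i,\qquad t_0=\varepsilon/\beta\ge c/\varepsilon.$$

The difference $R_j=Y_j-V_j$ decays like $e^{-t}$ between spikes and jumps upward at spikes. By stationarity $R_j\ge0$. Every spike of neuron $j$ therefore lies in an excursion of $Y_j$.

**Calm times.** Let
$$A_j(t)=\sup_{u<t}\Big|\int_{(u,t]}e^{-(t-u')}dX_j(u')\Big|,$$
and call $t$ *calm* if $A_j(t)\le1/2$ for all $j$. Kolmogorov's inequality, applied backward in time, gives
$$\mathbb P(t\text{ is not calm})\le4n\varepsilon^2. \tag{10}$$
At a calm time $|Y_j|\le1/2$, so no excursion is in progress. Integrating (1) from the last spike gives $V_j\ge-\bar r-1/2$, and so $R_j\le1+\bar r$.

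**Separated starts and returns.** The *return* of an excursion of neuron $i$ is the first time, at or after its start, at which $Y_i=1$. A start or return of neuron $i$ is *separated* if at that time $Y_j\notin[1-h,1+4h]$ for all $j\ne i$.

These times and the process $\hat Y_j$ are jointly independent of $\xi_j$, and the density of $\xi_j(t)$ is below $1/s$. Starts and returns that are not separated therefore have rate at most $C\beta h/s=C\gamma\beta$.

**Clean returns.** A return $t'$ of neuron $i$ is *clean* if:

- (C1) it is separated;
- (C2) $|X_j(t'+u)-X_j(t')|\le h/4$ for all $j$ and all $0\le u\le2h$;
- (C3) after next reaching $1-h$, the potential $Y_i$ falls to $1/2$ before reaching $[1,\infty)$.

Kolmogorov's inequality bounds the conditional probability that (C2) fails by $64n\varepsilon^2/h$. Lemma 1(b) handles (C3). So unclean returns have rate at most $C\gamma\beta$.

Conditions (C1) and (C2) have two consequences:
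$$Y_i\text{ reaches }1-h\text{ by time }t'+2h,\quad\text{and no other }Y_j\text{ touches or crosses }1\text{ on }[t',t'+2h]. \tag{11}$$
For the first, note that $Y_i(t'+u)\le1+h/4-7u/8$ as long as $Y_i\ge1-h$. For the second, integration by parts gives $|Y_j(t'+u)-e^{-u}Y_j(t')|\le h/2$. We then use $1-h+h/2<1$ and $(1-2h)(1+4h)-h/2>1$. If (C1) holds and (C2) fails, the second conclusion still holds before the time of failure.

**Good epochs.** An *epoch* is a time $t$ at which at least one excursion starts. Let $G(t)$ be the set of neurons whose excursions start at $t$. The epoch is *good* if:

- (G1) each of its excursions has a separated start, has a clean return, and reaches $[1+\delta,\infty)$;
- (G2) there is no other epoch within distance $t_0$;
- (G3) each of the intervals $[t-t_0,t-t_0/2]$ and $[t,t+t_0/2]$ contains a calm time;
- (G4) none of its excursions contains two spikes of its neuron.

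A spike is *good* if its excursion starts at a good epoch. Other epochs and spikes are *bad*.

**Lemma 3.** *Bad epochs and bad spikes have rate at most $C\gamma\beta$, and $\nu_j\le C\beta$. At a good epoch $t$, each neuron in $G(t)$ spikes exactly once in its excursion, and does so within $[t,t+t_0/2]$. If $|G(t)|\ge2$, all these spikes occur exactly at $t$.*

*Proof.* Failures of (G1) have rate at most $C\gamma\beta$ by the estimates above and Lemma 1(c).

For (G2), consider an epoch whose starts are separated. Each neuron $j$ is either in an excursion or has $Y_j\le1-h$. In the first case it must fall to $1/2$ before it can start again. In both cases Lemma 1(a,b) bounds the conditional probability of a new start within time $t_0$ by $2\gamma+C\varepsilon+\beta_jt_0\le C\gamma$. So epochs followed by a gap of at most $t_0$ have rate at most $C\gamma\beta$, and the same holds for epochs preceded by one.

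For (G3), the intervals $[t-t_0,t-t_0/2]$ belonging to epochs that satisfy (G2) are disjoint. By (10), those without a calm time have rate at most $4n\varepsilon^2/(t_0/2)=8n\varepsilon\beta$. The second interval is treated in the same way.

For (G4), call a spike a *repeat* if it is not the first in its excursion. Between spikes $V_j$ evolves like $Y_j$, starting from $r_j\le1/2$. By Lemma 1(a), the spikes that end an interspike interval of length at most $t_0$ have rate at most $C\varepsilon\nu_j$. Any other repeat ends an interspike interval longer than $t_0$ that lies inside an excursion, and so contains no calm time. By (10) such repeats have rate at most $4n\varepsilon\beta$. Hence
$$\nu_j\le\beta_j+C\varepsilon\nu_j+C\varepsilon\beta.$$
The renewal rate $\nu_j$ is finite, so $\nu_j\le C\beta$ and repeats have rate at most $C\varepsilon\beta$.

This bounds the rate of bad epochs. A bad spike is either a repeat or one of at most $n$ first spikes belonging to a bad epoch, so the same bound holds for bad spikes.

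Now let $t$ be good. By (G2) and (G3), there is no excursion, and hence no spike, between the earlier calm time and $t$. Therefore
$$R_j(t-)\le(1+\bar r)e^{-t_0/2}\le\delta.$$
Since the excursion of $j\in G(t)$ reaches $1+\delta$, it contains a spike. By (G4) it contains only one, and by (G3) it ends by time $t+t_0/2$. If $|G(t)|\ge2$, separation gives $Y_j(t)>1+4h>1+\delta$ for each $j\in G(t)$, so each spike occurs at $t$. ∎

Let $\lambda_S$ be the rate of good epochs with $S\subseteq G(t)$. Lemma 3 gives
$$\nu_S=\lambda_S+O(\gamma\beta),\qquad\beta_i=\lambda_{\{i\}}+O(\gamma\beta). \tag{12}$$

### 2.4 Counting joint crossings on the way down

The way in which the potentials reach threshold depends on all details of the input. Their descent is governed by the leak, so we count joint excursions as they descend.

**Lemma 4.** $\Psi_S=\lambda_S+O(\gamma\beta)$.

*Proof.* For $i\in S$, let $\chi_i(t)$ be the indicator that $Y_j(t)>1$ for all $j\in S\setminus\{i\}$. By (3),
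$$\Psi_S=\lim_{a\to0}\sum_{i\in S}\mathbb E[k_a(Y_i)\chi_i]. \tag{13}$$
The process $k_a(Y_i)\chi_i$ vanishes outside the excursions of $i$. Its mean is therefore the expected sum, per unit time, of its integrals over those excursions. By Lemma 2(b), the parts before the returns contribute $o(1)$ as $a\to0$.

Consider one excursion with return $t'$. Let $\zeta$ be the next time at which $Y_i=1-h$. Let $\eta\ge t'$ be the first time at which one of (C1)–(C3) is seen to fail, with $\eta=\infty$ if the return is clean. This is a stopping time. By (11) and (C3), the two integrands
$$k_a(Y_i(t))\,\chi_i(t)\qquad\text{and}\qquad k_a(Y_i(t))\,\chi_i(t')\,\mathbf 1_{\{t\le\zeta\}}$$
agree on the part of the excursion with $t'\le t<\eta$. Afterwards they differ by at most $k_a(Y_i)$. By Lemma 2(a) with $b=1/2$, the integral of $k_a(Y_i)$ over the rest of the excursion has conditional mean at most $2$. Replacing the first integrand by the second therefore costs at most twice the rate of unclean returns, which is $O(\gamma\beta)$.

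Given the past at $t'$, Lemma 2(a,c) places the mean of $\int_{t'}^\zeta k_a(Y_i)\,dt$ between $1-\gamma-o(1)$ and $1/(1-h)$. Let $\mu_i$ be the rate of returns $t'$ of neuron $i$ with $\chi_i(t')=1$. Then (13) becomes
$$\Psi_S=\sum_{i\in S}\mu_i+O(\gamma\beta).$$

It remains to count these returns epoch by epoch. Bad epochs contribute $O(\gamma\beta)$. The excursions of a good epoch $t$ overlap no excursions of other epochs, so $t$ contributes nothing unless $S\subseteq G(t)$.

Suppose $S\subseteq G(t)$. By (C1) the returns of the neurons in $S$ are distinct. Let $i$ be the first to return, at time $t'$. The others are still above $1$, so $\chi_i(t')=1$. By (11), they all return after $Y_i$ has reached $1-h$. By (C3), (G2) and (G3), $Y_i$ is below $1$ at each of those later returns, so none of them is counted. The epoch thus contributes exactly once. ∎

Summing Lemma 4 over singletons and using (12) gives $\Psi=\beta(1+O(\gamma))$. Lemma 4 and (12) now prove (4).

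### 2.5 Correlation transmission on short and long time scales

We prove (5) first for $\tau\le t_1:=t_0/2$, and then for longer windows.

**Short windows.** By Lemma 3 and (G2), two good spikes are either simultaneous or more than $t_1$ apart. So if two consecutive spike instants of the population are within $t_1$ of each other, one of them carries a bad spike. It follows that the spikes of $i$ that are followed within time $t_1$ by a strictly later spike of $j$ have rate at most $C\gamma\beta$.

After the first such spike of $j$, each further interspike interval of $j$ is at most $t_1$ with conditional probability at most $C\varepsilon\le1/2$. Ordered pairs of spikes at a lag in $(0,t_1]$ therefore have rate at most $C\gamma\beta$. Hence
$$\mathbb E[N_i^\tau N_j^\tau]=\tau\,\nu_{\{i,j\}}+O(\gamma\beta\tau).$$
The product of the means is at most $C\beta^2\tau t_1\le C\varepsilon\beta\tau$. Together with (4), this proves (5) for $\tau\le t_1$.

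**Long windows.** For one neuron, let $m(y)=\mathbb E_yT$. This function is finite by positive recurrence. It is nonincreasing, vanishes for $y\ge1$, and satisfies $m(r)=1/\nu$. We claim that
$$\mathbb E\big(\nu\,m(V)-1\big)^2\le C\varepsilon^2. \tag{14}$$

For $y\le-1$, the generator applied to $\min(y,0)^2$ is at most $-2y^2+2\varepsilon^2\le-1$. The mean time to reach $[-1,\infty)$ from $y$ is thus at most $y^2$, and so $m(y)\le m(-1)+y^2$ for every $y$. Insert this in the inequality $m(y)\le t+\mathbb E_ym(Y(t))$ with $t=\ln(1+|y|)$. This gives
$$m(y)\le m(-1)+|y|+2.$$

By (9) and Lemma 1(a), copies of $Y$ started at $-1$ and at $1/2$ can be coupled so that, outside an event of probability $C\varepsilon$, they agree at time $L$ and the second has not yet reached $1$. On the exceptional event we use $m(y)\le m(-1)+y^2$. This yields
$$m(-1)\le L+m(1/2)+C\varepsilon\,m(-1)+2.$$
Since $m(1/2)\ge c/\varepsilon^2$, the last two displays show that
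$$1\le m(y)/m(1/2)\le1+C\varepsilon(1+|y|)\qquad\text{for }y\le1/2.$$
This applies in particular to $y=r$. Hence $|\nu m(y)-1|\le C\varepsilon(1+|y|)$ for $y\le1/2$, while $0\le\nu m(y)\le1$ for $y>1/2$. Finally, $\mathbb P(V>1/2)\le\mathbb P(Y>1/2)\le4\varepsilon^2$, and $|V|\le|r|+A$ with $\mathbb EA^2\le4\varepsilon^2$ by Doob's inequality. This proves (14).

The quantity $t+m_j(V_j(t))$ is the conditional mean of the time of the next spike after $t$. By Wald's identity,
$$M_j(t)=N_j^t-\nu_jt-\nu_j\big[m_j(V_j(t))-m_j(V_j(0))\big]$$
is a square-integrable martingale in the joint filtration. These martingales have jointly stationary increments, so $\mathbb E[M_i(t)M_j(t)]=c_{ij}t$ for constants $c_{ij}$.

By (14), $M_j(t)$ differs from $N_j^t-\nu_jt$ by at most $C\varepsilon$ in $L^2$. Recall that $\beta t_1=\varepsilon/2$. The short-window estimate at $t_1$ then gives $c_{jj}\le C\beta$. For all $\tau\ge t_1$, the Cauchy–Schwarz inequality gives
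$$\big|\operatorname{Cov}[N_i^\tau,N_j^\tau]-c_{ij}\tau\big|\le C\varepsilon\sqrt{\beta\tau}+C\varepsilon^2\le C\sqrt\varepsilon\,\beta\tau\le C\gamma\beta\tau.$$
Taking $\tau=t_1$ shows that $c_{ij}=\Psi_{\{i,j\}}+O(\gamma\beta)$. The same display then gives (5) for every $\tau\ge t_1$, which completes the proof of Theorem 1. ∎

### 2.6 Correlation transmission for small volleys

We now let all neurons receive the same process, $Z_1=\dots=Z_n$, and we measure voltages in units of $s$. Then $Y_i=U+\xi_i$, with a common part $U$ and independent standard normal variables $\xi_i$.

Let $\Pi(dz)$ be the rate of volleys with amplitude in $dz$, and let $v_0$ be the variance of the Gaussian part of $U$. Then
$$v:=\operatorname{Var}U=v_0+\tfrac12\int z^2\,\Pi(dz),\qquad\rho_{\rm in}=\frac v{1+v}.$$
For bounded volleys, Campbell's formula gives
$$\kappa(u):=\ln\mathbb Ee^{uY_1}=\tfrac12(1+v_0)u^2+\int\Pi(dz)\int_0^z(e^{ux}-1-ux)\frac{dx}x.$$
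Let $\theta>0$ be the unique solution of
$$\kappa'(\theta)=(1+v_0)\theta+\int\Pi(dz)\int_0^z(e^{\theta x}-1)\,dx=\Delta. \tag{15}$$

**Theorem 2.** *Fix $n\ge2$, $\bar r$ and $\bar v<\infty$. Consider all common inputs with $v\le\bar v$ and volley amplitudes in $(0,\Delta^{1/10}]$. As $\Delta\to\infty$, uniformly over these inputs and over $\tau>0$,*
$$\frac{\nu_{\{1,\dots,n\}}}{\nu_1}=\Gamma_n(\theta)+o(1),\qquad\text{where}\quad\Gamma_n(\theta)=e^{-\theta^2/2}\int_{-\infty}^\infty\Phi(z)^n\,\theta e^{-\theta z}\,dz, \tag{16}$$
*and*
$$\rho_{\rm out}^\tau=\operatorname{erfc}(\theta/2)+o(1). \tag{17}$$

*Proof.* Here $\gamma^2\le(1+\bar v)/\Delta\to0$. By Theorem 1 it suffices to evaluate the ratio $Q=p_{\{1,\dots,n\}}(\Delta)/p_{\{1\}}(\Delta)$. We argue along an arbitrary sequence of admissible inputs, and put $J=\Delta^{1/10}$ and $\Omega=\Delta^{1/9}$.

*Exponential tilting.* Let $\bar\xi$ be the average of the $\xi_i$, and put
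$$H=U+\bar\xi,\qquad D=\bar\xi-\xi_1,\qquad M=\bar\xi-\min_i\xi_i\ge0.$$
The pair $(D,M)$ is independent of $H$. If $g$ is the density of $H$, then $Q=\mathbb Eg(\Delta+M)/\mathbb Eg(\Delta+D)$.

Let $\tilde H$ and $\tilde U$ have the laws of $H$ and $U$ reweighted by $e^{\theta x}$, and let $\tilde g$ be the density of $\tilde H$. Let $\tilde M$ and $\tilde D$ have the laws of $M$ and $D$ reweighted by $e^{-\theta x}$. Then
$$Q=\frac{\mathbb Ee^{-\theta M}}{\mathbb Ee^{-\theta D}}\cdot\frac{\mathbb E\tilde g(\Delta+\tilde M)}{\mathbb E\tilde g(\Delta+\tilde D)}. \tag{18}$$

The first factor equals $\mathbb Ee^{\theta\min_i\xi_i}/\mathbb Ee^{\theta\xi_1}=e^{-\theta^2/2}\,\mathbb Ee^{-\theta\max_i\xi_i}$, which is $\Gamma_n(\theta)$ after integration by parts. For $n=2$ we have $M=|D|$ and $\operatorname{Var}D=1/2$, so $\Gamma_2(\theta)=\operatorname{erfc}(\theta/2)$. For all $n\ge2$ it follows that $\Gamma_n(\theta)\le\Gamma_2(\theta)\le e^{-\theta^2/4}$.

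The variable $\tilde H$ is infinitely divisible, with jumps at most $J$. By (15) its mean is $\Delta-\theta(1-1/n)$, and its variance is
$$B^2=\frac1n+v_0+\int\Pi(dz)\int_0^zxe^{\theta x}dx.$$
Compare this with (15), using $e^{\theta x}-1\le\theta xe^{\theta x}$ and $xe^{\theta x}\le x+J(e^{\theta x}-1)$. We obtain
$$\frac{\Delta}{n\theta}\le B^2\le1+v+J\Delta. \tag{19}$$
In particular $B\le\Delta$ for large $\Delta$.

*The case $\theta\le\Omega$.* By (19), $B^2\ge\Delta^{8/9}/n$, so both $J$ and $\theta$ are $o(B)$. We prove a local limit theorem for $\tilde H$.

Let $\phi$ be the characteristic function of $\tilde H-\mathbb E\tilde H$. Since $J/B\to0$, we have $\phi(t/B)\to e^{-t^2/2}$ for each $t$. Moreover
$$-\ln|\phi(\omega)|=\Big(\frac1n+v_0\Big)\frac{\omega^2}2+\int\Pi(dz)\,I(z,\omega),\qquad I(z,\omega)=\int_0^z(1-\cos\omega x)\,e^{\theta x}\frac{dx}x.$$
We bound this from below in three ranges.

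For $|\omega|\le\pi/J$, the inequality $1-\cos y\ge2y^2/\pi^2$ on $[-\pi,\pi]$ gives $-\ln|\phi(\omega)|\ge2\omega^2B^2/\pi^2$.

For $\pi/J<|\omega|\le\Omega$, we claim that
$$I(z,\omega)\ge\frac c{J^5\Omega^3}\int_0^zxe^{\theta x}dx.$$
If $|\omega|z\le\pi$, this follows from the same cosine inequality. Otherwise $z>1/\Omega$, and we restrict the integral defining $I$ to $[z-1/\Omega,z]$. On this interval $e^{\theta x}/x\ge e^{\theta z-1}/J$, and the integral of $1-\cos\omega x$ is at least
$$\frac1\Omega-\frac2{|\omega|}\sin\frac{|\omega|}{2\Omega}\ge\frac{\omega^2}{25\,\Omega^3}.$$
Since $\int_0^zxe^{\theta x}dx\le J^2e^{\theta z}$, the claim follows. In this range we therefore have $-\ln|\phi(\omega)|\ge cB^2/(J^5\Omega^3)\ge c\Delta^{1/18}$.

For $|\omega|>\Omega$, the Gaussian part gives $|\phi(\omega)|\le e^{-\omega^2/(2n)}$.

The last two ranges contribute $o(1/B)$ to $\int|\phi|$. Fourier inversion and dominated convergence on the first range give
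$$\sup_y\big|B\,\tilde g(\mathbb E\tilde H+y)-\varphi(y/B)\big|\to0. \tag{20}$$

The variable $\Delta+\tilde D-\mathbb E\tilde H$ is centered normal with variance below one. The nonnegative variable $\tilde M$ is stochastically smaller than $M$, so $(\Delta+\tilde M-\mathbb E\tilde H)/B\to0$ in probability. By (20), both expectations in the second factor of (18) equal $(1+o(1))/(B\sqrt{2\pi})$. Thus $Q=\Gamma_n(\theta)(1+o(1))$.

*The case $\theta>\Omega$.* Now $\Gamma_n(\theta)\to0$, and we must show that $Q\to0$. The Gaussian part of $\tilde H$ gives $\tilde g\le\sqrt n$. The denominator $\mathbb E\tilde g(\Delta+\tilde D)$ is the density at $\Delta$ of the sum of $\tilde U$ and an independent $N(\theta,1)$ variable. This sum has mean $\Delta$, so the denominator equals $\mathbb E\varphi(\tilde U-\mathbb E\tilde U)$.

Let $b\le\Delta$ be the standard deviation of $\tilde U$. We claim that
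$$\mathbb P\big(|\tilde U-\mathbb E\tilde U|\le30J\big)\ge1/\Delta.$$
If $b\le15J$, this follows from Chebyshev's inequality. Otherwise we use the Berry–Esseen theorem [19]: the Kolmogorov distance from a standardized i.i.d. sum to the normal law is at most the sum of the standardized third absolute moments. Split $\tilde U$ into ever more i.i.d. summands. Since its jumps are at most $J$, the resulting bound is at most $J/b$ in the limit. The probability is therefore at least $(60\varphi(2)-2)J/b\ge J/b$, which proves the claim.

The denominator is thus at least $\varphi(30J)/\Delta$, and (18) gives
$$Q\le C\Delta\exp\big(450\,\Delta^{1/5}-\Delta^{2/9}/4\big)\to0.$$
This proves (16). Equation (17) follows from (5) and the case $n=2$. ∎

The exponent $\theta$ has a direct meaning. When it stays bounded, (20) gives $p_{\{1\}}(\Delta-x)/p_{\{1\}}(\Delta)=e^{\theta x}(1+o(1))$ for fixed $x$. By (6), $\theta$ is then the logarithmic slope of the firing rate as the distance to threshold is reduced.

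### 2.7 The critical volley size

We keep the setting and units of Theorem 2. A *MIP input* is a common input whose volleys have amplitude $w\cdot\mathrm{Binomial}(K,p)$, with $p\in(0,1]$ fixed and $w\to0$ as $\Delta\to\infty$. Its mean amplitude is $\bar J=Kpw$. For $p=1$ every volley has amplitude $\bar J$.

**Corollary 3.** *Fix $a>0$, and let $\Delta\to\infty$ with $v$ bounded. The following hold uniformly in $\tau$.*

*(a) For every common input whose volleys are at most $(1+o(1))\,a^{-1}\ln\Delta$,*
$$\limsup\rho_{\rm out}^\tau\le\operatorname{erfc}(a/2).$$

*(b) For a MIP input with $\bar J=(1+o(1))\,a^{-1}\ln\Delta$ and $v-v_0$ bounded away from zero,*
$$\rho_{\rm out}^\tau\to\operatorname{erfc}(a/2).$$

*(c) For a MIP input with $\bar J/\ln\Delta\to\infty$, $\bar J\le p\Delta^{1/10}$ and $v-v_0\ge1/\Delta$,*
$$\rho_{\rm out}^\tau\to1.$$

*Proof.* Theorem 2 applies in each case, so we only need to locate $\theta$.

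(a) Let $J$ be the stated bound on the amplitudes. By convexity, $(e^{\theta x}-1)/x$ is increasing in $x$ and at least $\theta$. So (15) gives $\Delta\le(1+v)(e^{\theta J}-1)/J$. Hence $\theta\ge J^{-1}\ln\big(J\Delta/(1+v)\big)=a+o(1)$.

(b) Let $\lambda$ be the rate of volleys and $z$ a random amplitude. Then $\lambda\,\mathbb Ez^2=2(v-v_0)$, and $\bar J^2\le\mathbb Ez^2\le2\bar J^2$ for large $\Delta$. Hence $\lambda=\Delta^{o(1)}$. For fixed $u>0$,
$$e^{u\bar J}\le\mathbb Ee^{uz}\le\exp\big(Kp(e^{uw}-1)\big)=e^{u\bar J(1+o(1))}.$$
It follows that
$$\kappa'(u)=(1+v_0)u+\frac\lambda u\big(\mathbb Ee^{uz}-1-u\bar J\big)=\Delta^{u/a+o(1)}.$$
Since $\kappa'$ is increasing, $\theta\to a$.

(c) Now $\lambda\ge1/(\Delta\bar J^2)\ge\Delta^{-6/5}$. Take $u=3\ln\Delta/\bar J$, which tends to zero. Jensen's inequality gives $\kappa'(u)\ge\lambda(\Delta^3-1-3\ln\Delta)/u>\Delta$. Hence $\theta<u\to0$. ∎

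Fix $\rho_{\rm in}\in(0,1)$ and $\alpha\in(0,1)$, and restore the units of voltage. Parts (a) and (b) identify the critical size
$$J_c=\frac{s\,\ln(\Delta/s)}{2\operatorname{erfc}^{-1}(\rho_{\rm in})}. \tag{21}$$
For sufficiently large $\Delta/s$, every common input with this $\rho_{\rm in}$ and with volleys at most $(1-\alpha)J_c$ has $\rho^\tau_{\rm out}<\rho_{\rm in}$ for all $\tau$. A Poisson train of volleys of size $(1+\alpha)J_c$ with the same $\rho_{\rm in}$ has $\rho^\tau_{\rm out}>\rho_{\rm in}$ for all $\tau$.

Part (c) allows $v=1/\Delta$. So the output correlation can tend to one while both the input correlation and the ratio of volley size to threshold distance tend to zero.

The critical size can also be expressed through the firing rate. In case (b), equations (6) and (20) give
$$\nu_1\sim\frac{\Delta}{B\sqrt{2\pi}}\,e^{\kappa(\theta)-\theta\Delta}.$$
Since $\kappa'$ is convex and vanishes at zero, $0\le\kappa(\theta)\le\theta\Delta/2$. Thus $\ln(1/\nu_1)$ is of order $\Delta/s$, and $\ln(\Delta/s)$ in (21) may be replaced by $\ln\ln(1/\nu_1)$.

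## 3 Discussion

### 3.1 Summary of results

For non-refractory LIF neurons with private white noise, excitatory volleys and small $\gamma$, the joint firing of every fixed group is determined by the stationary law of the free potentials. The reset value and the counting window drop out at leading order. The proof makes no expansion in the input correlation and needs no moment of the volleys beyond the second.

Schultze-Kraft et al. [1] concluded that the magnitude of the input correlation is not enough to describe correlation transmission. Equation (6) identifies the quantity that replaces it at low rates: the probability that one free potential is above threshold, given that the other is at threshold. For common input with small volleys and bounded variance, this depends on the input only through $\theta$. Equation (16) gives the higher orders as well. The joint firing rates are asymptotically those of a superposition of MIPs with copy probabilities $\Phi(z)$ and mother rates proportional to $e^{-\theta z}dz$.

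### 3.2 Mechanism of noise suppression by small volleys

In the strongly correlated regime of [1], a single volley carries both neurons across threshold. The regime of Corollary 3 works differently, and an informal argument explains its scale.

A spike requires a rare pile-up of many volleys. Each additional volley makes the pile-up less likely by a factor of roughly $\Delta/s$ and raises the potential by $J$. The tail of the common potential therefore decays on the voltage scale $1/\theta\approx J/\ln(\Delta/s)$. This is also the typical amount by which a pile-up overshoots the threshold. Both neurons fire when the overshoot covers the difference between their private noises, which is of order $s$. Equating the two scales gives (21) up to its constant.

### 3.3 Limitations and possible extensions

The results are asymptotic, and we have not optimized the constants. The simulations in [1] use $\sigma\approx4$ mV and $\Delta=5$ mV, so our error bounds do not cover them. The exponent $1/10$ in Theorem 2 is a convenience of the local limit argument. Theorem 1 places no bound on the volley size.

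Unsynchronized inhibition enters only in the diffusion limit. The absence of negative jumps is used in an essential way in Lemma 2, and we expect finite inhibitory jumps to change the prefactor in some regimes. We have not treated refractory periods, synaptic filtering, jitter within a volley, or recurrent coupling. Filtering and jitter would broaden the exact coincidences in (4), so an extension could hold only for windows longer than that broadening.

### 3.4 Conclusion

Within this model, at fixed input correlation and with a distant threshold, amplification of correlation requires afferent synchrony, and (21) gives the amount. Volleys that exceed the private noise by a logarithmic factor suffice at every fixed input correlation between zero and one. Noise suppression by synchrony therefore extends to inputs that are weakly correlated and whose individual volleys stay far below threshold.
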